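# Cluster Analysis of Sum-Scores for Cognitive Diagnosis: Sharp Thresholds for Single Linkage

Claude

*Autonomous unpublished manuscript*

Subjects can be grouped by attribute pattern, without fitting an item response model, by applying hierarchical cluster analysis to their attribute sum-scores. Existing theory shows that the grouping is exact on a long enough test, but does not determine the length required. We find the threshold when the numbers of attributes and classes are fixed, response probabilities are bounded away from 0 and 1, and class proportions are bounded away from 0. Convex optimization assigns a number $C$ to each test. With probability tending to 1, single linkage groups all $N$ subjects correctly if $C$ exceeds $\log N$ by a suitable multiple of $\log\log N$, and every procedure based on the sum-scores fails if $C$ falls short by that amount. This holds for any Q-matrix with a regularized Mahalanobis distance, and with Euclidean distance under the usual separation condition. For replicated tests with a complete Q-matrix that satisfy an interior condition, we also find the exact second-order term. An example shows that complete linkage and $K$-means can fail when $\log N$ is an arbitrarily small fraction of $C$.

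Key words: cluster analysis, cognitive diagnosis, exact recovery, large deviations, single linkage.

## 1. Introduction

A diagnostic test is meant to sort subjects into groups that share the same skills. This is usually done by fitting a restricted latent class model. Chiu, Douglas, and Li (2009) proposed a simpler route: compute one sum-score for each of the $K$ attributes, and apply hierarchical agglomerative cluster analysis (HACA) to the resulting vectors.

Their Theorem 1 concerns $N$ subjects and $J$ items, with class means of the sum-score vector at least $\delta J$ apart. It states that single and complete linkage recover the classes exactly with probability tending to 1. The growth condition is printed as $Ne^{-J}\to0$. The proof uses the stronger condition $\log N<\delta^2J/(32K^2)$, and we show below that the printed one is not sufficient. It is therefore natural to ask how many subjects a given test can classify without error, and whether HACA reaches that number.

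Later work on this method extended the separation property to other models and to augmented sum-scores (Chiu & Köhn, 2015, 2016). Related nonparametric classifiers are consistent when $\log N=o(J)$ (Wang & Douglas, 2015), and Cui, Liu, and Xu (2025) bound the proportion of errors under weaker growth conditions. Guarantees for linkage methods in other mixture models often require every within-class distance to be smaller than every between-class distance, which loses a constant factor (Little, Xie, & Sun, 2019; Even, Giraud, & Verzelen, 2024).

Sharper results are available for likelihood methods. Dreveton, Gözeten, Grossglauser, and Thiran (2024) identify Chernoff information as the first-order limit for clustering a mixture, and attain it in several parametric families from a good initial solution. Lyu and Gu (2025) attain a first-order minimax exponent for latent class models with balanced classes and an item parameter matrix of full rank. These procedures estimate the model from the entire response matrix. Their analyses do not determine what sum-scores or HACA can achieve.

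This paper settles that question for single linkage. The numbers of attributes and classes are fixed, and the response probabilities are bounded away from 0 and 1.

1. When the class proportions are bounded away from 0, the threshold is $\log N=C+O(\log\log N)$, both for single linkage and for the best procedure based on the sum-scores, even one that knows all parameters (Theorem 2). With a regularized Mahalanobis distance, no further condition on the Q-matrix or the class means is needed. Euclidean distance suffices under the separation condition of Chiu et al. A finite-sample version allows arbitrary class proportions (Theorem 1).
2. For $L$ copies of a test with a complete Q-matrix, under an interior condition, the best sum-score procedure has critical sample size $e^CL^{1/2+o(1)}$. For Euclidean single linkage it is $e^CL^{1/2-(K-1)\kappa+o(1)}$, with an explicit $\kappa>0$ (Theorem 3). The order of the remainder in Theorem 2 therefore cannot be reduced.

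Several ingredients come from earlier work. That single linkage needs only connected classes is central to Hartigan (1981) and Arias-Castro (2011), and the latter also notes the handicap of complete linkage. The limiting shapes of light-tailed samples were studied by Davis, Mulrow, and Resnick (1988). The longest edge of their minimal spanning trees was studied by Penrose (1998) and Hsing and Rootzén (2005). The number $C$ is a version, for sum-scores, of the information measure of Chernoff (1952).

Sections 2 and 3 describe the model and the clustering methods. Section 4 contains the theory, Section 5 compares single linkage with complete linkage and $K$-means, and Section 6 discusses limitations.

## 2. Latent Class Models for Cognitive Diagnosis

Let $\mathbf Q$ be a binary $J\times K$ matrix that records which attributes each item requires. It is *complete* if every unit vector occurs among its rows. The $N$ subjects are sampled independently from $M\ge2$ latent classes with proportions $\zeta_m>0$, and we put $n_m=N\zeta_m$. In cognitive diagnosis the classes are attribute patterns, so that ordinarily $M=2^K$.

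Given class $m$, the binary responses $\mathbf Y_i=(Y_{i1},\dots,Y_{iJ})^\top$ are independent, with success probabilities $\mathbf p_m=(p_{1m},\dots,p_{Jm})^\top$. In the DINA model (Junker & Sijtsma, 2001), for example, $p_{jm}$ is one minus a slipping probability if class $m$ has every attribute required by item $j$, and is a guessing probability otherwise.

No such form is imposed here. Except in Corollary 1, we assume that for a fixed $\eta>0$,

$$\eta\le p_{jm}\le1-\eta\qquad\text{for all }j,m.\tag{1}$$

The matrix $\mathbf Q$ is used only for scoring. The results therefore also cover augmented sum-scores, obtained by adding a fixed number of binary columns to it.

## 3. Cluster Analysis of Sum-Scores

The sum-score vector of subject $i$ is $\mathbf W_i=\mathbf Q^\top\mathbf Y_i$. With $\boldsymbol\mu_m=E[\mathbf W_i/J\mid m]$, the separation condition of Chiu et al. is

$$\min_{m\ne m'}\|\boldsymbol\mu_m-\boldsymbol\mu_{m'}\|\ge\delta\tag{2}$$

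for a fixed $\delta>0$. It will be assumed only where stated. A partition of the subjects is *exact* if it coincides with their partition into latent classes.

### 3.1. Distance Measures

Besides the Euclidean norm $\|\cdot\|$, we use

$$\Delta_c(\mathbf e)=(\mathbf e^\top\mathbf G^{-1}\mathbf e)^{1/2},\qquad \mathbf G=\mathbf I+\mathbf Q^\top\mathbf Q/c,\qquad c>0.$$

Under (1), each within-class covariance matrix of $\mathbf W$ is within constant factors of $\mathbf Q^\top\mathbf Q$. Thus $\Delta_c$ gives a regularized Mahalanobis distance that requires no item parameters. We write $\sigma$ for the smallest eigenvalue of $\mathbf Q^\top\mathbf Q$.

### 3.2. Linkages and Exact Solutions

HACA starts from singletons and repeatedly merges the two closest clusters. Single linkage compares clusters by their nearest members, and complete linkage by their farthest members. Ties may be broken arbitrarily.

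Call a set *$r$-connected* if any two of its points are joined by a chain in the set with steps of length at most $r$. Suppose single linkage is stopped at the number of classes present in the sample. Two facts follow from the merging rule.

- If every class is $r$-connected and all between-class distances exceed $r$, the solution is exact. A within-class merger at height at most $r$ remains available until every class is assembled.
- If some subject has classmates but none within distance $r$, and some between-class distance is at most $r$, the solution is inexact. A between-class merger occurs before that subject can join a classmate.

We also need a bound for arbitrary procedures. Let $\nu_m(\mathbf w)=n_mP(\mathbf W=\mathbf w\mid m)$. For any $m\ne m'$ and any procedure based on $\mathbf W_1,\dots,\mathbf W_N$,

$$P(\text{exact})\le M!\,\exp\Big[-\sum_{\mathbf w}\min\{\nu_m(\mathbf w),\nu_{m'}(\mathbf w)\}\Big].\tag{3}$$

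Indeed, a partition agrees with at most $M!$ labelings. Given the scores, each labeling has probability at most $\prod_i\max_lP(\text{class }l\mid\mathbf W_i)$. This product has expectation $(1-e_B)^N$, where $e_B$ is the Bayes error, and $Ne_B$ is at least the sum in (3). The procedure may be randomized and may use the true parameters.

## 4. Asymptotic Theory for Classification

For $\mathbf x\in[0,1]^J$, let

$$D(\mathbf x\|\mathbf p)=\sum_j\Big\{x_j\log\frac{x_j}{p_j}+(1-x_j)\log\frac{1-x_j}{1-p_j}\Big\}.$$

We shall see that the scores of class $m$ approximately fill the convex set $\{\mathbf Q^\top\mathbf x:D(\mathbf x\|\mathbf p_m)\le\log n_m\}$. The threshold is reached when two such sets meet.

**Definition 1.** With minima taken over $m\ne m'$ and over $\mathbf x,\mathbf x'\in[0,1]^J$ satisfying $\mathbf Q^\top\mathbf x=\mathbf Q^\top\mathbf x'$, set

$$C=\min\max\{D(\mathbf x\|\mathbf p_m),\,D(\mathbf x'\|\mathbf p_{m'})\},$$

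$$\Gamma=\min\max\{D(\mathbf x\|\mathbf p_m)-\log n_m,\ D(\mathbf x'\|\mathbf p_{m'})-\log n_{m'}\}.$$

For each pair of classes these are convex programs. Clearly

$$C-\log N\le\Gamma\le C-\log N-\log\min_m\zeta_m.\tag{4}$$

Pinsker's inequality gives $D(\mathbf x\|\mathbf p)\ge2\|\mathbf x-\mathbf p\|^2$. By the Cauchy–Schwarz inequality, the program for $C$ with a given pair $m,m'$ therefore has value at least

$$\frac{\{J\boldsymbol\theta^\top(\boldsymbol\mu_m-\boldsymbol\mu_{m'})\}^2}{2\|\mathbf Q\boldsymbol\theta\|^2}\tag{5}$$

whenever $\mathbf Q\boldsymbol\theta\ne\mathbf 0$. In particular, (2) implies $C\ge\delta^2J/(2K)$.

### 4.1. The Threshold for an Arbitrary Test

Group the items into $T\le2^K$ *blocks* according to their rows in $\mathbf Q$. Block $t$ has $J_t\ge1$ items and common row $\mathbf q_t^\top$. If $\mathbf S_i$ is the vector of block sums, then $\mathbf W_i=w(\mathbf S_i)$, where $w(\mathbf z)=\sum_tz_t\mathbf q_t$.

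For $u\in[0,J_t]$, let $I_{mt}(u)$ be the smallest contribution of block $t$ to $D(\mathbf x\|\mathbf p_m)$ when its coordinates sum to $u$. For $\mathbf s\in\prod_t[0,J_t]$, put $I_m(\mathbf s)=\sum_tI_{mt}(s_t)$. This function is continuous and convex, and vanishes at the class mean $\bar{\mathbf s}_m$. Definition 1 is unchanged if we use $I_m(\mathbf s)$ and $I_{m'}(\mathbf s')$ under the constraint $w(\mathbf s)=w(\mathbf s')$.

Fix a number $c\ge\log N$ and define

$$h_t=1+\sqrt{J_t/c},\qquad|\mathbf z|_c=\sum_t\frac{|z_t|}{h_t},\qquad R=(\log c)\sqrt{\frac{c}{\log c+\log^+\min_mn_m}},$$

where $\log^+x=\max\{\log x,0\}$. In the lemmas, $c$ is assumed to exceed a sufficiently large constant. That constant, and those in $O(\cdot)$, depend only on $K$, $M$, and $\eta$. Note that

$$(\log c)/\sqrt2\le R\le\sqrt{c\log c}.\tag{6}$$

A block is *long* if $J_t\ge16c/\eta^2$, and *short* otherwise. Long blocks have $h_t\le2\sqrt{J_t/c}$, and short blocks have $h_t=O(1)$. The first lemma collects estimates for a single block.

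**Lemma 1.** *Fix a class and a block. Write $n=J_t$, $h=h_t$, and $I=I_{mt}$. Let the block sum $S$ have mean $\bar s$ and probability function $f$.*

*(a) $I(u)\ge2(u-\bar s)^2/n$, and $P(I(S)\ge a)\le2e^{-a}$ for $a>0$.*

*(b) $f(k)\ge e^{-I(k)}/(3\sqrt n)$ for $k=0,\dots,n$.*

*(c) Moving $u$ toward $n/2$ increases $I(u)$ by at most $\beta=\log\{(1-\eta)/\eta\}$ per unit moved.*

*(d) Suppose $I(u)\le2c$. If the block is long and $|v|\le\sqrt{nc}$, then $u+v\in[0,n]$ and $I(u+v)\le I(u)+O(|v|/h)$. In any block, if $u+v\in[0,n]$ and $|v|=O(h)$, then $I(u+v)\le I(u)+O(\log c)$.*

*Proof:* For $0<u<n$, the minimizer defining $I(u)$ satisfies $\operatorname{logit}x_j=\operatorname{logit}p_j+\theta$ for a common $\theta$. Thus $I$ is the Legendre transform of the cumulant generating function of $S$, with

$$I'(u)=\theta,\qquad I''(u)=\Big\{\sum_jx_j(1-x_j)\Big\}^{-1}.$$

Part (a) follows from Pinsker's inequality and the Chernoff bounds for the two tails.

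For (b), let $\tilde S$ be a sum of independent Bernoulli variables whose probabilities are the minimizers for $I(k)$, and let $\tilde f$ be its law. By the data processing inequality, $\mathrm{KL}(\tilde f\|f)\le I(k)$. An integer variable with variance $V$ has entropy at most $\frac12\log\{2\pi e(V+1/12)\}$ (see Cover & Thomas, 2006). Since $V\le n/4$, the entropy of $\tilde f$ is at most $\log(3\sqrt n)$.

The function $f$ is log-concave, being a convolution of Bernoulli laws. Jensen's inequality for the linear interpolant of $\log f$ gives $E\log f(\tilde S)\le\log f(k)$. Hence $I(k)\ge-\log(3\sqrt n)-\log f(k)$, which is (b).

Every $\operatorname{logit}x_j$ is within $\beta$ of $\theta$, and $u/n$ is the average of the $x_j$. Consequently

$$|I'(u)-\operatorname{logit}(u/n)|\le\beta,\tag{7}$$

which proves (c).

For a long block in (d), part (a) shows that $u$ and $u+v$ are within $2\sqrt{nc}\le\eta n/2$ of $\bar s$. On this interval (7) bounds $\theta$, so $I''=O(1/n)$. Since $I'(\bar s)=0$, we get $|I'|=O(\sqrt{c/n})=O(1/h)$. This gives both assertions for long blocks, because $h\le(2/c)\sqrt{nc}$. For a short block, $n=O(c)$ and $h=O(1)$, and integrating (7) over an interval of bounded length gives a change of $O(\log c)$. □

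The next lemma describes the sample from each class. Its last part replaces the bound on the diameter of a class used by Chiu et al.

**Lemma 2.** *There is a constant $A_0$ such that, with probability at least $1-c^{-2}$, the following statements hold for every class $m$.*

*(a) Every member satisfies $I_m(\mathbf S_i)\le\log n_m+A_0\log c$.*

*(b) If $I_m(\mathbf s)\le\log n_m-A_0\log c$, some member satisfies $|\mathbf S_i-\mathbf s|_c\le2T$.*

*(c) The block-sum vectors of the members are $O(R)$-connected in the norm $|\cdot|_c$.*

*Proof:* Write $a_\pm=\log n_m\pm A_0\log c$, so that $a_+\le2c$ for large $c$. Integrating the tail bound in Lemma 1(a), and using independence of the blocks, gives

$$E[\exp\{(1-1/c)I_m(\mathbf S)\}\mid m]\le(2c)^T.$$

By Markov's inequality, the expected number of members violating (a) is at most $e^2(2c)^Tc^{-A_0}$.

For (b), put $g_t=\lceil\sqrt{J_t/c}\,\rceil\le h_t$. Divide $\{0,\dots,J_t\}$ into intervals containing between $g_t$ and $2g_t$ integers, and call products of these intervals *cells*. Suppose $I_m(\mathbf s)\le c$. Every point of the cell containing $\lfloor\mathbf s\rfloor$ is within $2h_t$ of $s_t$ in coordinate $t$. By Lemma 1(b) and (d), that cell has probability at least

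$$e^{-I_m(\mathbf s)-O(\log c)}\prod_t\frac{g_t}{3\sqrt{J_t}}\ge e^{-I_m(\mathbf s)}c^{-O(1)}$$

in class $m$. If $I_m(\mathbf s)\le a_-$ and $A_0$ is large enough, its expected number of members is at least $c$. It is then empty with probability at most $e^{-c}$.

Lemma 1(a) gives $|s_t-\bar s_{mt}|\le\sqrt{J_tc/2}$, so at most $(3c)^T$ cells arise in this way. Thus (a) and (b) hold for all classes except with probability

$$M\{e^2(2c)^Tc^{-A_0}+(3c)^Te^{-c}\}.$$

This is at most $c^{-2}$ when $A_0\ge T+3$ and $c$ is large.

It remains to deduce (c). By (a) and Lemma 1(a), every member satisfies

$$|\mathbf S_i-\bar{\mathbf s}_m|_c\le T\sqrt{ca_+/2}.$$

If $a_-<0$, then $\log^+n_m=O(\log c)$, and the entire class has diameter $O(\sqrt{c\log c})=O(R)$.

If $a_-\ge0$, put $\mathbf s^\circ=\bar{\mathbf s}_m+(a_-/a_+)(\mathbf S_i-\bar{\mathbf s}_m)$. Then

$$|\mathbf S_i-\mathbf s^\circ|_c\le\frac{2A_0\log c}{a_+}\,T\sqrt{ca_+/2}=O(R).$$

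By convexity, $I_m\le a_-$ on the segment from $\mathbf s^\circ$ to $\bar{\mathbf s}_m$. Part (b) supplies a chain of members along this segment with steps at most $4T+1$. Every member is thereby connected to one fixed member near $\bar{\mathbf s}_m$. □

To keep different classes apart, we must turn approximate equality of two score vectors into exact equality. The following standard decomposition does this uniformly in $\mathbf Q$. It goes back to Hoffman (1952) and Graver (1975), and a proof is included for completeness.

**Lemma 3.** *There is a constant $H$, depending only on $K$, with the following property. For every $\mathbf z\in\mathbb R^T$ there is a vector $\mathbf d$ such that each $d_t$ lies between $0$ and $z_t$,*

$$w(\mathbf d)=w(\mathbf z),\qquad\text{and}\qquad\|\mathbf d\|_1\le H\|w(\mathbf z)\|_1.$$

*If $\mathbf z$ has integer entries, so may $\mathbf d$.*

*Proof:* For integer $\mathbf z$, list $|z_t|$ copies of $\operatorname{sign}(z_t)\mathbf q_t$ for each $t$. Append $\|w(\mathbf z)\|_1$ signed unit vectors summing to $-w(\mathbf z)$. The list sums to zero and can be split into minimal nonempty sublists with sum zero.

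The multiplicity vectors of minimal zero-sum lists from $\{-1,0,1\}^K$ are pairwise incomparable. By Dickson's lemma, a set of pairwise incomparable nonnegative integer vectors of fixed dimension is finite. The sizes of these lists are therefore bounded by some $H$.

Discard the sublists containing no appended vector. At most $\|w(\mathbf z)\|_1$ sublists remain, and their signed counts of the original vectors give $\mathbf d$. Rational $\mathbf z$ is handled by scaling, and real $\mathbf z$ by taking a convergent subsequence. □

**Lemma 4.** *(a) For every $\mathbf z$, $\Delta_c(w(\mathbf z))=O(|\mathbf z|_c)$.*

*(b) Let $m\ne m'$, $I_m(\mathbf s)\le2c$, and $I_{m'}(\mathbf s')\le2c$. If $\mathbf e=w(\mathbf s)-w(\mathbf s')$ satisfies $\Delta_c(\mathbf e)\le c^{2/3}$, then*

$$\Gamma\le\max\{I_m(\mathbf s)-\log n_m,\ I_{m'}(\mathbf s')-\log n_{m'}\}+O(\Delta_c(\mathbf e)).$$

*Proof:* Since $\mathbf G\succeq\mathbf I+(J_t/c)\mathbf q_t\mathbf q_t^\top$, we have $\Delta_c(\mathbf q_t)^2\le K/(1+J_t/c)\le2K/h_t^2$. Part (a) follows from the triangle inequality.

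For (b), write $\Delta=\Delta_c(\mathbf e)$. We first find $\mathbf v$ with $w(\mathbf v)=\mathbf e$ and $|\mathbf v|_c=O(\Delta)$. Put $\mathbf y=\mathbf G^{-1}\mathbf e$, so that

$$\Delta^2=\|\mathbf y\|^2+\|\mathbf Q\mathbf y\|^2/c.$$

The vector with coordinates $v_t^\circ=J_t\mathbf q_t^\top\mathbf y/c$ satisfies $w(\mathbf v^\circ)=\mathbf e-\mathbf y$ and $|v_t^\circ|/h_t\le\Delta$. In particular, $\mathbf y$ is in the range of $w$. By Lemma 3, it is the image of a vector with $\ell_1$ norm at most $H\sqrt K\Delta$. Adding this vector to $\mathbf v^\circ$ gives $\mathbf v$.

For large $c$ we have $|\mathbf v|_c\le c/2$, so $|v_t|\le\sqrt{J_tc}$ in every long block. Replace $s_t$ by $s_t-v_t$ in these blocks. By Lemma 1(d), $I_m$ increases by $O(\Delta)$. The remaining difference in scores is $\sum_{t\text{ short}}v_t\mathbf q_t$, which has $\ell_1$ norm $O(\Delta)$.

Apply Lemma 3 to the new difference $\mathbf z=\mathbf s-\mathbf s'$, obtaining $\|\mathbf d\|_1=O(\Delta)$. In block $t$, take the point between $s_t$ and $s_t'$ that is nearest to $J_t/2$. Move the two coordinates toward it by a total amount $|d_t|$, which is possible because $|d_t|\le|z_t|$. All movement is toward $J_t/2$, so each rate function increases by $O(\Delta)$, by Lemma 1(c). The final difference is $\mathbf z-\mathbf d$, whose image under $w$ is zero. The final pair is therefore admissible in the definition of $\Gamma$. □

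These lemmas give upper and lower bounds that hold for every test satisfying (1), with arbitrary class proportions.

**Theorem 1.** *Fix $K$, $M$, $\eta$, and $\rho>0$. There is a constant $A$ such that the following statements hold under (1), for all $N$, $J$, $\mathbf Q$, and class proportions, and for every $c\ge\max\{\log N,A\}$.*

*(a) If $\Gamma\ge AR$, single linkage with distance $\Delta_c$, stopped at the number of classes present, is exact with probability at least $1-c^{-2}$. If also $c+\sigma\ge\rho J$, the same holds with Euclidean distance.*

*(b) If $\Gamma\le0$, every procedure based on the sum-scores is exact with probability at most $M!\exp(-e^{-\Gamma}c^{-A})$.*

*Proof:* Work on the event in Lemma 2. By Lemma 4(a), every class is $A_1R$-connected in $\Delta_c$, for a constant $A_1$. Put $A_2=A_1\sqrt{1+K/\rho}$, and suppose two subjects from different classes were within distance $A_2R$. By (6), $A_2R\le c^{2/3}$ for large $c$. Lemmas 2(a) and 4(b) would then give

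$$\Gamma\le A_0\log c+O(A_2R),$$

which contradicts $\Gamma\ge AR$ for large $A$. All between-class distances thus exceed $A_2R$, and the solution is exact.

If $c+\sigma\ge\rho J$, the ratio of the extreme eigenvalues of $\mathbf G$ is at most $(c+KJ)/(c+\sigma)\le1+K/\rho$. By the choice of $A_2$, the connecting steps are then shorter than all between-class distances in the Euclidean norm too. This proves (a).

For (b), let $m,m',\mathbf s,\mathbf s'$ attain $\Gamma$. Both $I_m(\mathbf s)$ and $I_{m'}(\mathbf s')$ are at most $c$. The integer vector $\mathbf z=\lfloor\mathbf s\rfloor-\lfloor\mathbf s'\rfloor$ has $\|w(\mathbf z)\|_1\le KT$. Take $\mathbf d$ from Lemma 3, and set $\mathbf k=\lfloor\mathbf s\rfloor-\mathbf d$ and $\mathbf k'=\lfloor\mathbf s'\rfloor$. These are possible block-sum vectors, within $O(1)$ of $\mathbf s$ and $\mathbf s'$, and $w(\mathbf k)=w(\mathbf k')$.

Let $\mathbf v$ range over the integer vectors with $0\le v_t<g_t$ in long blocks and $v_t=0$ in short blocks. There are at least $c^{-O(1)}\prod_t\sqrt{J_t}$ of them. By Lemma 1(b) and (d), both

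$$n_mP(\mathbf S=\mathbf k+\mathbf v\mid m)\quad\text{and}\quad n_{m'}P(\mathbf S=\mathbf k'+\mathbf v\mid m')$$

are at least $e^{-\Gamma}c^{-O(1)}/\prod_t\sqrt{J_t}$. For each $\mathbf v$, the two events produce the same sum-score vector. Summing over $\mathbf v$ shows that the sum in (3) is at least $e^{-\Gamma}c^{-O(1)}$, which proves (b). □

When no class is rare, the two bounds nearly coincide.

**Theorem 2.** *Fix $K$, $M$, $\eta$, $\rho>0$, and $\zeta>0$. Let $N\to\infty$, with the test allowed to vary with $N$, subject to (1) and $\min_m\zeta_m\ge\zeta$. There is a constant $A'$ with the following properties.*

*(a) If $C\ge\log N+A'\log\log N$, the $M$-cluster single linkage solution with distance $\Delta_{\log N}$ is exact with probability tending to 1. If also $C+\sigma\ge\rho J$, the same holds with Euclidean distance.*

*(b) If $C\le\log N-A'\log\log N$, every procedure based on the sum-scores is exact with probability tending to 0.*

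*Proof:* Take $A'=3A$. All classes are present with probability tending to 1. With $c=\log N$, we have $R\le\sqrt2\log\log N$ for large $N$. The first assertion follows from (4) and Theorem 1(a).

For Euclidean distance take $c=C$. If $\log N\ge C/2$, then $R\le3\log\log N$ for large $N$. Otherwise $\Gamma\ge C/2$, while $R\le\sqrt{C\log C}$. Theorem 1(a) applies in both cases.

For (b), take $c=\log N$. By (4), $e^{-\Gamma}c^{-A}\ge\zeta c^{2A}\to\infty$, and Theorem 1(b) applies. □

The condition $C+\sigma\ge\rho J$ follows from (2), with $\rho=\delta^2/(2K)$. It also holds if each attribute is measured alone by at least $\rho J$ items, and then the separation $\delta$ may tend to zero. Under (2), the error bound $C^{-2}$ obtained in the proof is summable in $J$. By the Borel–Cantelli lemma, the Euclidean solution in (a), stopped at the number of classes present, is then almost surely inexact for only finitely many test lengths.

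If $\mathbf W$ is sufficient for the latent class, the posterior probabilities used in (3) are those given the entire response vector. In that case (b) applies to all procedures. For instance, take $K=1$, with every item measuring the attribute and all guessing and slipping probabilities equal to $1/4$. Then $C=J\log(2/\sqrt3)\approx0.144J$. With $N=\lceil e^{J/2}\rceil$, the sequence $Ne^{-J}$ is summable, yet every method fails with probability tending to 1. The growth condition printed in the original theorem is thus insufficient.

Assumption (1) is not made by Chiu et al. Without it, Lemma 2 still improves the constant available from their argument.

**Corollary 1.** *Fix $K$, $M$, the class proportions, and $\varepsilon\in(0,1)$. Assume (2), and allow arbitrary response probabilities in $[0,1]$. If $N\to\infty$ and $\log N\le(1-\varepsilon)\delta^2J/(2K)$, the $M$-cluster Euclidean single linkage solution is exact with probability tending to 1.*

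*Proof:* By the inequality of Hoeffding (1963), a coordinate of $\mathbf W_i$ deviates from its class mean by more than $u$ with probability at most $2e^{-2u^2/J}$. Take $u=\sqrt{1-\varepsilon/2}\,\delta J/(2\sqrt K)$. A union bound shows that, with probability tending to 1, all between-class distances are at least $\gamma J$, where $\gamma=\delta(1-\sqrt{1-\varepsilon/2})$.

For the proof only, reverse each response independently with a small fixed probability $\eta$. The altered data satisfy (1). Since $\log N\le J$, Lemma 2 with $c=J$ shows that the altered scores of each class are $o(J)$-connected with probability tending to 1.

Put $\gamma'=\gamma/(4\sqrt K)$. The probability that some subject has more than $\gamma'J$ reversals is at most $N2^J\eta^{\gamma'J}$, which tends to 0 for small enough $\eta$. The original classes are therefore $(\gamma/2+o(1))J$-connected, and the solution is exact. □

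### 4.2. The Second-Order Term for Replicated Tests

Theorem 2 leaves open whether single linkage loses anything to the best procedure. We now answer this for tests consisting of $L$ copies of a fixed test with complete Q-matrix $\mathbf Q_0$. The response probabilities lie in $(0,1)$, and both they and the class proportions are fixed.

Let $Z$ be the image of the unit cube under $\mathbf Q_0^\top$. For one copy of the test and $\mathbf v\in Z$, define

$$\phi_m(\mathbf v)=\min\{D(\mathbf x\|\mathbf p_m):\mathbf Q_0^\top\mathbf x=\mathbf v\}.$$

This is the Legendre transform of the cumulant generating function of the score on one copy. It is smooth in the interior of $Z$. It is also strongly convex, since its Hessian is the inverse of a bounded covariance matrix. Averaging over copies gives $C=Lc_*$, where

$$c_*=\min_{m\ne m'}\min_{\mathbf v}\max\{\phi_m(\mathbf v),\phi_{m'}(\mathbf v)\}.$$

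The *interior condition* is that $c_*>0$ and that every set $B_m=\{\phi_m\le c_*\}$ lies in the interior of $Z$.

Under this condition the $B_m$ are strictly convex and have disjoint interiors. Call $m,m'$ a *critical pair* if $B_m$ and $B_{m'}$ meet. They then meet at one point $\mathbf v$, where the gradients are nonzero and have opposite directions. Order the pair so that

$$\nabla\phi_m(\mathbf v)=\lambda\mathbf u,\qquad\nabla\phi_{m'}(\mathbf v)=-\lambda'\mathbf u,\qquad\|\mathbf u\|=1,\quad0<\lambda\le\lambda'.$$

Finally, set

$$\lambda_0=\min_m\min_{\mathbf v\in\partial B_m}\|\nabla\phi_m(\mathbf v)\|,\qquad\kappa=\max_{\text{critical pairs}}\frac{\lambda}{\lambda+\lambda'}\Big(\frac{\lambda'}{\lambda_0}-\frac12\Big).$$

Because $\lambda'\ge\lambda_0>0$, the number $\kappa$ is positive.

**Theorem 3.** *Consider a replicated test as above that satisfies the interior condition. Let $L\to\infty$, with $\log N=C+(a+o(1))\log L$ for a real number $a$.*

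*(a) If $a<1/2$, the Bayes rule based on the sum-scores is exact with probability tending to 1. If $a>1/2$, every procedure based on them is exact with probability tending to 0.*

*(b) The probability that the $M$-cluster Euclidean single linkage solution is exact tends to 1 if $a<1/2-(K-1)\kappa$, and to 0 if $a>1/2-(K-1)\kappa$.*

*Proof:* Write $\ell=\log L$ and $b=a-K/2$, and define on $LZ$ the convex function

$$y_m(\mathbf w)=\{L\phi_m(\mathbf w/L)-C\}/\ell-b.$$

Throughout, $\varepsilon>0$ is small and fixed, and assertions about the sample hold with probability tending to 1.

*Step 1: Occupied scores.* Uniformly over integer points with $y_m(\mathbf w)\le2K$,

$$\nu_m(\mathbf w)=L^{-y_m(\mathbf w)+o(1)}.\tag{8}$$

To prove this, tilt the response law exponentially so that $\mathbf W$ has mean $\mathbf w$. Then

$$P(\mathbf W=\mathbf w\mid m)=e^{-L\phi_m(\mathbf w/L)}\tilde P(\mathbf W=\mathbf w).$$

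By the interior condition, the tilted response probabilities are bounded away from 0 and 1. Choose one single-attribute item for each attribute, and condition on all responses other than those to the copies of these items. The conditional probability of $\mathbf W=\mathbf w$ is a product of $K$ binomial point probabilities, and is always $O(L^{-K/2})$. By Stirling's formula, it has exactly this order when the remaining contribution is within $O(\sqrt L)$ of its mean. Chebyshev's inequality gives that event probability at least $1/2$. This proves (8).

The Chernoff bound $P(\mathbf W=\mathbf w\mid m)\le e^{-L\phi_m(\mathbf w/L)}$ holds everywhere. Hence the $O(L^K)$ points with $y_m>2K$ have total expected count at most $L^{-K/2+o(1)}$, and can be ignored. The points with $0\le y_m\le2K$ lie within $O(\ell)$ of $\partial(LB_m)$, so they number $O(L^{K-1}\ell)$. Union bounds using (8) give two conclusions:

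- Every member of class $m$ has $y_m\le K-1+\varepsilon$.
- Every integer point with $y_m\le-\varepsilon$ is occupied by class $m$.

*Step 2: Distances within a class.* On $\{y_m\le2K\}$, the gradient of $y_m$ is $O(1/\ell)$. Rounding a point of the convex set $\{y_m\le-2\varepsilon\}$ therefore gives an occupied point. Where $|y_m|\le2K$, the gradient has norm at least $(\lambda_0-o(1))/\ell$. Steepest descent takes any member into the convex set along a path of length at most $(K-1+3\varepsilon)\ell/(\lambda_0-o(1))$. Thus every class is $\{(K-1)/\lambda_0+O(\varepsilon)\}\ell$-connected.

For $K\ge2$ this bound is attained. Choose a class and a boundary point attaining $\lambda_0$. Take a ball $U$ about that point such that $\|\nabla\phi_m\|\le\lambda_0+\varepsilon$ on the concentric ball of twice the radius. Let $E$ consist of the integer points of $LU$ with

$$K-1-2\varepsilon\le y_m\le K-1-\varepsilon.$$

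This shell has thickness of order $\ell$ and area of order $L^{K-1}$. By (8), its expected count is at least $L^{\varepsilon-o(1)}$, so it contains a member of class $m$.

Condition on the index and score of the first such member. This increases the probability of any outcome for another subject by a factor of at most $1+o(1)$. Within distance $(K-1-3\varepsilon)\ell/(\lambda_0+\varepsilon)$ of the chosen score there are $L^{o(1)}$ integer points, all with $\varepsilon\le y_m\le2K$. The expected number of other members there tends to 0. Consequently, some subject has no classmate within $\{(K-1)/\lambda_0-O(\varepsilon)\}\ell$.

*Step 3: Distances between classes.* For a noncritical pair, the sets $\{y_m\le2K\}$ and $\{y_{m'}\le2K\}$ are at a distance of order $L$. For a critical pair, write $\mathbf w=L\mathbf v+\mathbf z$ and $\mathbf w'=L\mathbf v+\mathbf z'$. Then

$$y_m(\mathbf w)=\frac{\lambda\mathbf u^\top\mathbf z+r(\mathbf z)}{\ell}-b,\qquad y_{m'}(\mathbf w')=\frac{-\lambda'\mathbf u^\top\mathbf z'+r'(\mathbf z')}{\ell}-b.\tag{9}$$

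By strong convexity, $r(\mathbf z)$ is at least a positive constant times $\|\mathbf z\|^2/L$. By smoothness, it is $O(1)$ when $\|\mathbf z\|=O(\sqrt L)$. The same holds for $r'$. Define

$$\gamma=-b\Big(\frac1\lambda+\frac1{\lambda'}\Big)-\frac{K-1}{2\lambda}.$$

Combining the equations in (9) gives

$$\frac{y_m(\mathbf w)}\lambda+\frac{y_{m'}(\mathbf w')}{\lambda'}=\gamma+\frac{K-1}{2\lambda}+\frac{\mathbf u^\top(\mathbf w-\mathbf w')+r(\mathbf z)/\lambda+r'(\mathbf z')/\lambda'}{\ell}.\tag{10}$$

Consider integer pairs with $y_m(\mathbf w)\le2K$, $y_{m'}(\mathbf w')\le2K$, and $\|\mathbf w-\mathbf w'\|=O(\ell)$. Equation (10) forces $\|\mathbf z\|=O(\sqrt{L\ell})$, and (9) forces $|\mathbf u^\top\mathbf z|=O(\ell)$. There are therefore at most $L^{(K-1)/2+o(1)}$ such pairs.

If in addition $\|\mathbf w-\mathbf w'\|\le(\gamma-\varepsilon)\ell$, then (10) and $\lambda\le\lambda'$ give

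$$y_m(\mathbf w)^++y_{m'}(\mathbf w')^+\ge(K-1)/2+\lambda\varepsilon,$$

where $y^+=\max\{y,0\}$. The two points are occupied by their respective classes with probability at most

$$\min\{1,\nu_m(\mathbf w)\}\min\{1,\nu_{m'}(\mathbf w')\}\le L^{-(K-1)/2-\lambda\varepsilon+o(1)}.$$

A union bound shows that the distance between the two classes exceeds $(\gamma-\varepsilon)\ell$.

For the reverse bound, let $K\ge2$. At least $L^{(K-1)/2}$ integer points have $\|\mathbf z\|\le\sqrt L$ and

$$(K-1)/2-2\varepsilon\le y_m(\mathbf w)\le(K-1)/2-\varepsilon.$$

By (8), one of them is occupied by class $m$. Move from it in direction $\mathbf u$ by $\{\gamma^++3\varepsilon(1/\lambda+1/\lambda')\}\ell$. Equation (10) gives $y_{m'}\le-2\varepsilon$ at the new point, so its nearest integer point is occupied by class $m'$. The distance between the classes is thus at most $\{\gamma^++O(\varepsilon)\}\ell$.

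*Step 4: Conclusion.* For a critical pair, take $\mathbf w=\mathbf w'$ in the count of Step 3. The definition of $C$ gives $\max\{y_m(\mathbf w),y_{m'}(\mathbf w)\}\ge-b$. Hence

$$\sum_{\mathbf w}\min\{\nu_m(\mathbf w),\nu_{m'}(\mathbf w)\}\le L^{(K-1)/2+b+o(1)}+o(1)=L^{a-1/2+o(1)}+o(1).$$

For a noncritical pair the sum is $o(1)$. The expected number of errors of the Bayes rule is at most the total of these sums over pairs, and tends to 0 if $a<1/2$.

If $a>1/2$, take a critical pair and the integer points with $\|\mathbf z\|\le\sqrt L$ and $|\mathbf u^\top\mathbf z|\le\sqrt K$. Their number is of order $L^{(K-1)/2}$, and both expected counts are $L^{b+o(1)}$ at each. The sum diverges, and (3) completes the proof of (a).

Rearranging the definition of $\gamma$ shows that

$$\gamma>\frac{K-1}{\lambda_0}\iff a<\frac12-(K-1)\frac{\lambda}{\lambda+\lambda'}\Big(\frac{\lambda'}{\lambda_0}-\frac12\Big),$$

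and likewise with both inequalities reversed. If $a<1/2-(K-1)\kappa$, Steps 2 and 3 with small $\varepsilon$ verify the criterion for exactness in Section 3.2. If $a>1/2-(K-1)\kappa$ and $K\ge2$, some critical pair has $\gamma^+<(K-1)/\lambda_0$, and those steps verify the criterion for inexactness. For $K=1$, inexactness follows from (a). □

The exponent $1/2$ in (a) is the familiar correction of Bahadur and Ranga Rao (1960). The additional loss in (b) arises because an isolated subject may occur anywhere on the boundary of a class, however far from the other classes.

As an example, let $\mathbf Q_0$ be the identity matrix, with guessing and slipping probabilities $1/4$ and all $2^K$ patterns present. Then $c_*=\log(2/\sqrt3)<\log(4/3)$, so the interior condition holds. The critical pairs differ in one attribute, and have $\lambda=\lambda'=\log3$.

To find $\lambda_0$, let $\theta_k$ be the $k$th coordinate of the gradient, with positive values corresponding to movement from the mean in the direction of $1/2$. That coordinate contributes $\theta_k^2\int_0^1tV(t\theta_k)\,dt$ to $\phi_m$, where $V(\theta)$ is the variance of the tilted Bernoulli law. The function $V$ increases up to $\theta=\log3$, and $\theta_k\le\log3$ on $\partial B_m$. Thus $c_*\le c_*\|\boldsymbol\theta\|^2/(\log3)^2$ there, so $\lambda_0=\log3$ and $\kappa=1/4$. Up to factors $L^{o(1)}$, the critical sample sizes are

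$$(2/\sqrt3)^LL^{1/2}\ \text{ for the Bayes rule},\qquad(2/\sqrt3)^LL^{(3-K)/4}\ \text{ for single linkage}.$$

Here $\log L=\log\log N+O(1)$. Taking $K\ge4$ shows that the term $A'\log\log N$ cannot be replaced by $o(\log\log N)$ in part (b) of Theorem 2, or in the Euclidean assertion of part (a).

## 5. Comparison of Competing Classification Methods

The theorem of Chiu et al. treats single and complete linkage alike. The following example shows that Theorem 2 extends neither to complete linkage nor to $K$-means, even up to a universal constant factor in $\log N$.

Consider a DINA test with two attributes and four equally likely patterns. Each of the rows $(1,0)$ and $(0,1)$ occurs $\tau J$ times, with guessing and slipping probabilities $1/4$. The remaining items have row $(1,1)$, guessing probability $0.1$, and slipping probability $0.5$. Distances are Euclidean.

**Proposition 1.** *For every sufficiently small fixed $\tau>0$, this test has $C\ge\tau J/16$. If $J\to\infty$ and $\log N=50\tau^2J+O(1)$, then with probability tending to 1 the four-cluster single linkage solution is exact, while the complete linkage solution and every fixed point of the $K$-means algorithm are inexact.*

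*Proof:* In (5), take $\boldsymbol\theta=(1,-1)^\top$. Then $\|\mathbf Q\boldsymbol\theta\|^2=2\tau J$, and the means of $\boldsymbol\theta^\top\mathbf W$ differ by at least $\tau J/2$ for every pair of patterns except $(0,0)$ and $(1,1)$. This gives the bound $\tau J/16$. For the remaining pair, $\boldsymbol\theta=(1,0)^\top$ gives at least $0.08(1-\tau)J$. Thus $C\ge\tau J/16$, and Theorem 2 proves the assertion about single linkage.

Let $p$ be the success probability on the $(1,1)$ items in a given class. As $\tau\to0$, a deviation $u\tau J$ of their sum from its mean has rate

$$\Big\{\frac{u^2}{2p(1-p)}+o(1)\Big\}\tau^2J.$$

Apply Lemma 2 with $c=J$. In class $(1,1)$, deviations with $u=\pm4.5$ have coefficient $40.5<50$. This class therefore has two members at distance $9\sqrt2\,\tau J+O(1)$.

In classes $(0,0)$ and $(1,0)$, deviations with $|u|=3.25$ have coefficient greater than 58, so no deviation that large occurs. Each single-attribute block sum lies in $[0,\tau J]$. The union of these two classes consequently has diameter at most $7.5\sqrt2\,\tau J$.

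If complete linkage were exact, it would at some stage unite the two distant members of class $(1,1)$. At that stage, merging a cluster from $(0,0)$ with one from $(1,0)$ would have strictly smaller height. This is a contradiction.

Finally, $u=1$ has coefficient less than 6 in class $(0,0)$. Some member of that class therefore has scores within $O(1)$ of $J\boldsymbol\mu_{(0,0)}+(\tau J,\tau J)$. Its distance from its own class mean is $\sqrt2\,\tau J+O(1)$, and its distance from the mean of class $(1,0)$ is $\sqrt{1.25}\,\tau J+O(1)$. The sample averages of the classes are within $o(J)$ of these means with probability tending to 1. Starting from the exact partition, the $K$-means algorithm would therefore reassign this subject. □

## 6. Discussion

Under the assumptions of Theorem 2, single linkage classifies exactly as many subjects as any use of the sum-scores permits, up to a power of $\log N$. It does so without estimating item parameters. For the replicated tests of Theorem 3 that power is known, and it is zero precisely when there is one attribute. Since $C$ is computed from convex programs, it can also be used to compare proposed tests or scoring matrices under assumed response probabilities.

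The results have several limits. The numbers of attributes and classes are fixed, and the constants have not been optimized. When the sum-scores are not sufficient, a method using all responses may have a larger threshold. Exactness is also an all-or-nothing criterion: beyond its threshold single linkage may join entire classes, whereas another method may misplace only a few subjects. The theory is thus compatible with the poor performance of single linkage in the short-test simulations of Chiu et al.

Thresholds for complete, average, and Ward's linkage on sum-scores are not determined here. Neither is the second-order term when the sets $B_m$ reach the boundary of the score range, as they can when guessing and slipping are rare.
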